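# A Short Proof of the Guarantees for Robust Multi-Robot Path Planning with Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the main result of Ulusoy, Smith, Ding and Belta on robust multi-robot planning. The robots move on graphs with integer travel times, must satisfy a Linear Temporal Logic (LTL) formula, and must synchronize infinitely often. The cost is the largest long-run gap between occurrences of a chosen proposition. If the mission is feasible, one can compute an eventually periodic plan of minimum cost $J$. If travel times have relative error at most $\rho<1$ and the robots synchronize once per period $d$, the observed cost is at most $J+\rho(J+2d)$. We obtain the plan by finding a cycle in a graph with a counter, and the bound from one inequality with no case analysis. A trace-closed formula remains satisfied under the original paper's premise that the observed and planned words are trace-equivalent. We show that this premise cannot be dropped, and give a condition that implies it.

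## I. Introduction

A team of robots on a persistent mission should obey its specification, perform a recurring task without long interruptions, and keep doing both when its travel times are inexact. Ulusoy, Smith, Ding and Belta [1] showed how to meet these goals together. Their result [1, Props. 4.1, 4.5, 4.7, 4.8] has four parts: an optimal plan can be computed, trace-closed specifications survive timing errors, the loss in performance is bounded, and the computation is cubic in a bound on the size of the joint model.

The proof in [1] rests on two earlier papers. In [2], the robots' transition systems are dualized, converted to timed automata, composed, and reduced to a region automaton. In [3], an exchange argument on classes of paths shows that some optimal run is eventually periodic. A separate algorithm, combining shortest paths with bottleneck paths, then finds that run. To this, [1] adds a serialization of the region automaton and estimates for three kinds of gap: within a cycle, across two cycles, and between events planned to coincide. The approach is developed further in [4], [5]. In particular, [4] uses a smaller team model and more communication, but still calls the algorithm of [3].

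The contribution of this paper is a proof that needs none of these results. It has two ideas.

1. Costs are integers, so a plan has cost at most $K$ exactly when the time since the last occurrence of the task eventually stays below $K$. If this time is stored in the state, one application of the pigeonhole principle gives periodicity, optimality and the algorithm together.
2. To bound a gap during deployment, consider the occurrence that is *furthest along in the plan* among those that have already happened. Its planned successor is still to come. This covers all three kinds of gap, and any reordering of events, at once.

The hypotheses are those of [1], including its premise that timing errors change the team's word only up to trace equivalence. The premise is used only for satisfaction of the formula during deployment. The running-time bound improves from cubic to quadratic times a logarithm.

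Several ingredients are known. Subdividing edges into unit steps is mentioned in [4, Remark 1], where it is set aside because of its size. Counting steps since the last visit to a target is standard for bounded Büchi conditions; see, for example, [6], and see [7], [8] for related algorithms. Comparing the earliest and latest times of an event is the idea behind the bound in [1]. Separate lower and upper deviation factors appear in [4], and we do not claim that form of the bound as new.

Section II fixes notation, and Section III states the problem. Section IV contains the proof. Section V tests the limits of the result on examples, and Section VI concludes.

## II. Preliminaries

**Definition 2.1 (Transition System).** A transition system is a finite directed graph with an initial vertex, a positive integer weight on each edge, and a set of propositions, called the label, at each vertex. A *run* is an infinite path from the initial vertex.

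As in [1, Sec. IV-A], LTL formulas are evaluated on infinite words over the set $\Pi$ of propositions, with one proposition true at each position. We write $\mathbf X,\mathcal U,\mathbf F,\mathbf G$ for next, until, eventually and always. For $\Sigma\subseteq\Pi$, the word $\omega{\upharpoonright}_\Sigma$ is $\omega$ with the letters outside $\Sigma$ deleted.

**Definition 2.2 (Trace-Closed Formula).** Let $\Pi=\Pi_1\cup\dots\cup\Pi_m$. Write $\omega\sim\omega'$ if $\omega{\upharpoonright}_{\Pi_i}=\omega'{\upharpoonright}_{\Pi_i}$ for all $i$. A formula $\phi$ is *trace-closed* if $\omega\models\phi$ and $\omega'\sim\omega$ imply $\omega'\models\phi$.

We use two textbook facts.

- **(F1)** For an LTL formula $\phi$, one can construct in time $2^{O(|\phi|)}$ a Büchi automaton with $2^{O(|\phi|)}$ states that accepts exactly the words satisfying $\phi$ [9]. A word is accepted if some run on it enters accepting states infinitely often.
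- **(F2)** The strongly connected components of a directed graph can be found in linear time [10].

## III. Problem Formulation and Approach

### A. Team Model and Cost

Robot $i\in\{1,\dots,m\}$ is a transition system $\mathbf T_i$ whose weights are travel times. Its propositions form a set $\Pi_i$, which also contains a special proposition $\mathtt{Sync}$ that labels no vertex. The mission is

$$\phi=\varphi\wedge\mathbf{GF}\,\pi\wedge\mathbf{GF}\,\mathtt{Sync},\tag{1}$$

where $\varphi$ is an arbitrary LTL formula over $\Pi=\bigcup_i\Pi_i$, and $\pi\ne\mathtt{Sync}$ is the optimizing proposition.

A *plan* consists of one run for each robot. All runs start at time $0$ and spend no time at vertices, so each *visit* of a robot to a vertex has an integer *planned time*. A *$\pi$-visit* is a visit whose label contains $\pi$. A *synchronization instant* is a time at which every robot has a visit.

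The propositions satisfied at time $t$ are those in the labels of the visits at $t$, together with $\mathtt{Sync}$ if $t$ is a synchronization instant. Listing them in a fixed order gives a possibly empty *block* $\lambda_t$. The plan is *feasible* if its word $\omega=\lambda_0\lambda_1\cdots$ satisfies $\phi$. If $t_1<t_2<\cdots$ are the times at which $\pi$ is satisfied, its *cost* is

$$J=\limsup_{k\to\infty}\,(t_{k+1}-t_k).\tag{2}$$

A plan is *periodic*, with period $d$, if the team's motion repeats every $d$ time units from some synchronization instant $s_0$ onward. The times $s_0,s_0+d,s_0+2d,\dots$ are its *cycle starts*. The prefix-suffix runs of [1] have this form, with $d$ the duration of the suffix cycle.

### B. Execution in the Field

Let $\rho<1$ bound the relative timing error of every robot, and put $\alpha=1-\rho$ and $\beta=1+\rho$. In an *execution* of a periodic plan, each traversal of an edge of weight $w$ takes an arbitrary time in $[\alpha w,\beta w]$.

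Fix a set of synchronization instants, called *barriers*, that contains all cycle starts. At a barrier $s$, each robot waits until all have arrived. They then leave together at the *release time* $\sigma(s)$. There is no other waiting. The protocol of [1, Alg. 2] is the case in which the cycle starts are the only barriers.

The label of a visit is satisfied at one instant, its *field time*. At a barrier this may be any instant from arrival to departure. The proposition $\mathtt{Sync}$ is recorded at each release. How synchronization instants that are not barriers are recorded will play no role. Using field times in place of planned times defines the field word $\tilde\omega$ and the field cost $\tilde J$.

In [1, Sec. III-B], it is taken as a property of the model that

$$\tilde\omega\sim\omega.\tag{A}$$

We keep this premise and name it wherever it is used.

### C. Problem and Solution Outline

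**Problem 3.1.** Given $\mathbf T_1,\dots,\mathbf T_m$ and a trace-closed formula (1), find a feasible plan of minimum cost whose executions satisfy $\phi$ under (A), and bound its field cost.

We first treat satisfaction of the formula in the field (Sec. IV-A). We then find an optimal plan as a cycle in a graph (Sec. IV-B) and bound its field cost (Sec. IV-C).

## IV. Problem Solution

### A. Correctness in the Field

**Proposition 4.1.** *If $\phi$ is trace-closed, every execution of a periodic feasible plan that obeys (A) satisfies $\phi$.*

*Proof.* We have $\omega\models\phi$ and $\tilde\omega\sim\omega$, so Definition 2.2 applies. ∎

This step is the same as in [1].

### B. Finding an Optimal Plan

Replace each edge of weight $w$ in each $\mathbf T_i$ by a path of $w$ edges through new, unlabeled vertices. Let $G$ be the product of the resulting graphs, in which every robot advances one edge at each step. Plans are exactly the infinite paths $g_0g_1\cdots$ of $G$ from the tuple $g_0$ of initial vertices. The block $\lambda_t$ depends only on $g_t$, so we write it as $\lambda(g_t)$.

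Let $\mathbf B$ be the automaton for $\phi$ given by (F1). Define a graph $P$ on pairs $(g,b)$, where $b$ is a state of $\mathbf B$.

- There is an edge $(g,b)\to(g',b')$ if $g\to g'$ in $G$ and $\mathbf B$ can pass from $b$ to $b'$ while reading $\lambda(g)$.
- The edge is *marked* if some such passage enters an accepting state. Reading an empty block leaves $b$ unchanged and enters no state.
- The initial vertices are the pairs $(g_0,b)$ with $b$ initial. Only vertices reachable from these are kept.

We give $(g,b)$ the block $\lambda(g)$. An infinite path of $P$ is *accepting* if it starts at an initial vertex and uses marked edges infinitely often. An accepting run of $\mathbf B$ can be cut at the block boundaries. Conversely, the passages that witness the edges and marks of a path can be concatenated. Hence **the feasible plans are exactly the projections to $G$ of accepting paths**.

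**Definition 4.2 (Counter Graph).** For an integer $K\ge1$, the graph $P_K$ has vertices $(p,c)$, with $p$ a vertex of $P$ and $c\in\{0,\dots,K-1\}$. Each edge $p\to p'$ gives the edges

$$(p,c)\to\begin{cases}(p',0)&\text{if $\pi$ is in the block of $p'$},\\ (p',c+1)&\text{otherwise, provided $c+1<K$.}\end{cases}$$

These edges are marked if $p\to p'$ is. A *marked cycle* is a cycle containing a marked edge.

**Proposition 4.3.** *A feasible plan of cost at most $K$ exists if and only if $P_K$ has a marked cycle. Every marked cycle yields such a plan that is periodic.*

*Proof.* Take a feasible plan of cost at most $K$ and an accepting path that projects to it. The gaps in (2) are integers, so from some occurrence of $\pi$ onward they are all at most $K$. From that point, attach to each vertex the time since the latest occurrence of $\pi$. This gives an infinite path in the finite graph $P_K$ that uses marked edges infinitely often. Some marked edge is used twice, and so lies on a cycle.

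Conversely, take a marked cycle and erase the counters. Reach the resulting closed walk from an initial vertex of $P$, and repeat it forever. This path is accepting, so it gives a feasible plan. The counter cannot increase $K$ times in a row, so the cost is at most $K$. Since the plan satisfies $\mathbf{GF}\,\mathtt{Sync}$, its repeated part contains a synchronization instant, which we take as $s_0$. ∎

### C. The Bound on the Field Cost

**Proposition 4.4.** *Every execution of a periodic feasible plan with cost $J$ and period $d$ satisfies*

$$\tilde J\le\beta J+(\beta-\alpha)d=J+\rho(J+2d).$$

*Proof.* If $s$ is a barrier, the field time $\tau$ of any visit planned at $t>s$ satisfies

$$\alpha(t-s)\le\tau-\sigma(s)\le\beta(t-s).\tag{3}$$

The lower bound holds because the robot must traverse edges of total weight $t-s$. For the upper bound, all later arrival and departure times are formed from $\sigma(s)$ and the travel times by sums and maxima. They are therefore largest when every edge of weight $w$ takes time $\beta w$. In that case no robot waits, and equality holds.

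Let $x$ be a field time at which $\pi$ is satisfied. By (3), only finitely many $\pi$-visits have field time at most $x$. Among them, choose one with the largest planned time $t$, and let $\tau\le x$ be its field time.

For all large $x$ we have $t>s_0$. By periodicity, there are then a cycle start $s$ with $0<t-s\le d$ and a $\pi$-visit planned at some $t'\in(t,t+J]$. By the choice of $t$, the field time $\tau'$ of this visit exceeds $x$. Thus, by (3), the gap that begins at $x$ is at most

$$\tau'-\tau\le\beta(t'-s)-\alpha(t-s)=\beta(t'-t)+(\beta-\alpha)(t-s)\le\beta J+(\beta-\alpha)d.\qquad∎$$

**Remark 4.5.** The condition $\rho<1$ is used here only to ensure that finitely many visits occur in finite time. For executions with that property, the proof works for every $\rho\ge 0$.

We now collect the steps into an algorithm and prove the main result.

> **Algorithm 1.**
> **Input:** $\mathbf T_1,\dots,\mathbf T_m$ and a formula (1).
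> 1. Build $P$, and let $n$ be its number of vertices.
> 2. By binary search, find the least $K\in\{1,\dots,n\}$ for which $P_K$ has a marked cycle. If there is none, report that the mission is infeasible.
> 3. Return the periodic plan that Proposition 4.3 obtains from such a cycle.

Suppose each $\mathbf T_i$ has at most $\Delta$ edges, each of weight at most $W$. We count time as in the proof of [1, Prop. 4.8]. That is, we omit the factors polynomial in $m$ and $|\Pi|$ needed to handle one team state and its label, and we do not count a test of trace-closedness.

**Theorem 4.6.** *In the model of Section III, suppose that a feasible plan exists. Then Algorithm 1 returns a periodic feasible plan, with some cost $J$ and period $d$, and the following hold.*

1. *The cost $J$ is minimum among all feasible plans, periodic or not.*
2. *If $\phi$ is trace-closed, every execution that obeys (A) satisfies $\phi$.*
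3. *Every execution has field cost at most $J+\rho(J+2d)$.*
4. *The running time is $O(M^2\log M)$, where $M=(\Delta W)^m\,2^{O(|\phi|)}$. In particular, it is $O\big((\Delta W)^{3m}\,2^{O(|\phi|)}\big)$.*

*Proof.* An accepting path of $P$ repeats a marked edge, which therefore lies on a cycle of length at most $n$. Reaching and repeating this cycle gives a feasible plan. The cycle contains an occurrence of $\pi$, because the plan satisfies $\mathbf{GF}\,\pi$. So some feasible plan has cost at most $n$. Costs are positive integers or infinite. By Proposition 4.3, the test in step 2 is therefore monotone in $K$ and first succeeds at the minimum cost. This proves part 1.

Parts 2 and 3 are Propositions 4.1 and 4.4.

For part 4, the graph $G$ has at most $(\Delta W)^m$ edges. Every vertex of $P$ is initial or the head of an edge, so $P$ has size $O(M)$ and can be built in that time. For $K\le n$, the graph $P_K$ has size $O(M^2)$. A marked edge lies on a cycle exactly when its ends are in the same strongly connected component. By (F2), each of the $O(\log M)$ tests takes time $O(M^2)$. Two breadth-first searches then recover the cycle and a path to it. ∎

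Propositions 4.1 and 4.4 hold for every periodic feasible plan, so they also cover the plan computed by the algorithm of [1].

## V. Case Studies

This section is not needed for Theorem 4.6. It examines the sharpness of the bound and the role of (A). Throughout, labels are satisfied on arrival and $\mathtt{Sync}$ is listed last in each block.

**Example 5.1 (The bound is attained).** Let $d$ be a multiple of $J$. Robot 1 has a single vertex, labeled $\pi$, with a loop of weight $J$. Robot 2 has a single unlabeled vertex with a loop of weight $d$. The only plan has cost $J$ and period $d$.

Let robot 2 always travel as slowly as possible, and let robot 1 alternate between fastest and slowest cycles. In a fast cycle released at time $\sigma$, robot 1 last satisfies $\pi$ at $\sigma+\alpha d$. The next release is at $\sigma+\beta d$, and the next $\pi$ is at $\sigma+\beta d+\beta J$. This happens infinitely often, so $\tilde J=\beta J+(\beta-\alpha)d$.

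**Example 5.2 (Premise (A) cannot be dropped).** Robot 1 starts at $u$ and follows $u\to u'\to u$, with weights $5$ and $6$. The label of $u$ is $\{\pi\}$ and that of $u'$ is $\{a\}$. Robot 2 starts at $v$ and follows $v\to v'\to v$, with weights $6$ and $5$. The label of $v$ is empty and that of $v'$ is $\{\pi\}$. Since $\Pi_1=\{a,\pi,\mathtt{Sync}\}=\Pi$, every formula is trace-closed.

The only plan has word $(\pi\;\mathtt{Sync}\;a\;\pi)^\omega$, and it is feasible for $\varphi=\mathbf G(\mathtt{Sync}\Rightarrow\mathbf Xa)$. Take barriers at the multiples of $11$, and let $\rho=0.1$. Robot 2 can reach $v'$ at time $5.4$, before robot 1 reaches $u'$ at time $5.5$. The field word then begins $\pi\;\mathtt{Sync}\;\pi\;a$ and violates $\varphi$. So (A) does not follow from the timing model, and part 2 of the theorem is false without it.

The failure comes from a proposition that two robots satisfy independently. Let $\Sigma_i$ be the set of propositions in $\Pi_i\setminus\{\mathtt{Sync}\}$ that belong to no other $\Pi_j$.

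**Proposition 5.3.** *Every execution satisfies $\tilde\omega{\upharpoonright}_{\Sigma_i}=\omega{\upharpoonright}_{\Sigma_i}$ for all $i$. If the robots share only $\mathtt{Sync}$ and every synchronization instant is a barrier, then every execution obeys (A).*

*Proof.* Both projections onto $\Sigma_i$ list robot $i$'s labels, restricted to $\Sigma_i$, in the order of its run. Under the further hypotheses, $\Pi_i=\Sigma_i\cup\{\mathtt{Sync}\}$. In both words, the $\mathtt{Sync}$ for a synchronization instant comes after robot $i$'s label for that instant and before the label of its next visit. So the projections onto $\Pi_i$ also agree. ∎

**Example 5.4 (The missions of [1]).** In both missions studied in [1], the robots share $\pi$, and $\varphi$ has one conjunct for each robot. For robot 1 it is either $\mathbf{GF}\,\mathtt{r1P}$ or

$$\mathbf G\big(\mathtt{R1Upload}\Rightarrow\mathbf X(\neg\mathtt{R1Upload}\;\mathcal U\;\mathtt{R1Gather})\big),$$

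and likewise for robot 2. The truth of the $i$th conjunct depends only on the projection onto $\Sigma_i$, which Proposition 5.3 shows is preserved. Also, $\pi$ and $\mathtt{Sync}$ occur infinitely often in every execution of a periodic feasible plan. Both missions therefore hold in the field without assuming (A).

## VI. Conclusions

We proved the guarantees of [1], under the same hypotheses, using only the translation of LTL to Büchi automata and linear-time graph search. A counter replaces the prefix-suffix lemma and the bottleneck-cycle algorithm, and unit steps replace the timed and region automata. One extremal choice replaces the case analysis of the field cost. Optimality, the cost bound and the running time need neither trace-closedness nor premise (A). Satisfaction of a general trace-closed formula in the field does rely on (A), which holds when the robots share only $\mathtt{Sync}$ and wait at every synchronization instant.

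## References

[1] A. Ulusoy, S. L. Smith, X. C. Ding, and C. Belta, "Robust multi-robot optimal path planning with temporal logic constraints," *Proc. ICRA*, 2012. arXiv:1202.1307.

[2] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus, "Optimal multi-robot path planning with temporal logic constraints," *Proc. IROS*, 2011. arXiv:1107.0062.

[3] S. L. Smith, J. Tůmová, C. Belta, and D. Rus, "Optimal path planning under temporal logic constraints," *Proc. IROS*, 2010. arXiv:1007.2212.

[4] A. Ulusoy, S. L. Smith, and C. Belta, "Optimal multi-robot path planning with LTL constraints: Guaranteeing correctness through synchronization," *Proc. DARS*, 2012. arXiv:1207.2415.

[5] A. Ulusoy, S. L. Smith, X. C. Ding, C. Belta, and D. Rus, "Optimality and robustness in multi-robot path planning with temporal logic constraints," *Int. J. Robotics Research*, vol. 32, no. 8, pp. 889–911, 2013.

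[6] K. Chatterjee and N. Fijalkow, "Infinite-state games with finitary conditions," 2013. arXiv:1301.2661.

[7] A. Murano, S. Rubin, and M. Zimmermann, "Optimal strategies in weighted limit games," 2020. arXiv:2009.11638.

[8] A. Svozil, "Leveraging the power of graph algorithms: Efficient algorithms for computer-aided verification," Ch. 5, 2022. arXiv:2202.02660.

[9] M. Y. Vardi and P. Wolper, "An automata-theoretic approach to automatic program verification," *Proc. LICS*, 1986.

[10] R. Tarjan, "Depth-first search and linear graph algorithms," *SIAM J. Computing*, vol. 1, no. 2, pp. 146–160, 1972.
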